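# Minimax regret of distributed zeroth-order online optimization with velocity, acceleration and jerk limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies distributed online optimization in which an agent can evaluate its functions only at the decision that it implements, and the $r$th difference of its decisions must never exceed $J_r$, for $r=1,\dots,k$. The functions are convex, bounded and Lipschitz. The environment that selects them observes the decisions with a lag of $\ell$ iterations. It is shown that the minimax expected regret against a fixed decision is

$$\min\{T,\sqrt{T\Theta}\},\qquad \Theta=\max_{r\le k}\max\{1,\;J_r^{-1/r},\;J_r^{-2}\ell^{1-2r}\},$$

up to a constant depending on $k$ and a factor polynomial in the dimension and $\log T$. Until the regret becomes linear, a jerk limit $J\le1$ thus multiplies it by $J^{-1/6}$ in an oblivious environment and by $J^{-1}$ in a fully adaptive one. The upper bound comes from a reduction that makes any bandit algorithm for adaptive adversaries obey the limits. It allows time-varying coupled constraints with a common feasible point, without Slater's condition. Communication delays enter only the bound on the constraint violation. The agents must know $T$, a lower bound on the lag and an upper bound on the delays. The lower bound holds even for affine costs, centralized algorithms and limits imposed only in mean square.

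## 1 | INTRODUCTION

In distributed online optimization, networked agents minimize a sum of private time-varying costs subject to shared constraints. Primal-dual methods are available for gradient feedback [1] and for bandit feedback, in which only function values are observed [2]. Inoue, Hayashi and Takai [3] combined two-point bandit feedback with communication delays. In their intersection control experiment, the control inputs fluctuate strongly. They pointed out the conflict between passenger comfort and performance, and left the inclusion of jerk constraints for future work.

This conflict is most serious when the plant itself is the only means of evaluating the functions. Each iteration then provides one value, taken at the implemented decision. An agent learns only by moving, so a limit on its motion also limits its information. The question addressed here is how much regret such a limit must cause.

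Without motion limits, one-point gradient estimates give regret of order $T^{3/4}$ [4]. More elaborate methods attain order $\sqrt T$ [5–7], but they may jump across the decision set in one iteration. For coupled constraints, the one-point method in [2] has regret $O(T^\theta)$ and violation $O(T^{7/4-\theta})$, where $\theta\in(3/4,5/6]$. Hard ramp constraints have been studied with full information and predictions [8]. The bandit literature has considered switching costs [9], movement costs [10], and losses with memory arising in linear control [11, 12]. These formulations charge for abrupt changes but do not forbid them.

A second difficulty is that a smooth trajectory is predictable. Other drivers, a market, or a Lagrange multiplier may react to an agent's past decisions and thereby cancel the effect of a slow probe. The usual device of holding each decision for many iterations then fails. The relevant quantity is how far the agent can move before its environment responds.

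This paper determines the minimax regret in terms of the motion limits and this response time. The contributions are as follows.

- We give a distributed algorithm that respects all motion limits with certainty. For bounded Lipschitz convex functions, its expected regret against a fixed feasible decision is $O(K\sqrt{T\Theta})$, where $K$ is polynomial in the local dimension $d$ and $\log T$. If information crosses the network in $D$ iterations, the violation is $O((K\sqrt{T\Theta}+\sqrt{DT})\log T)$.
- We prove the lower bound $\Omega(\min\{T,d\sqrt{T\Theta}\})$ on the Euclidean ball. This settles the dependence of the regret on $T$, on every $J_r$ and on $\ell$, up to logarithms. For affine functions, the dependence on $d$ is also settled, and the remaining gap is $O(\sqrt{\log T})$.

The constants depend on $k$. We also bound the dynamic regret, but do not claim that this bound or the violation bound is optimal.

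Several ingredients are borrowed. Random non-overlapping probes appear in [11, 13], and contraction of a convex loss towards a base point is used in [5]. The dual update combines virtual queues [14] with a geometrically growing multiplier, in the spirit of [15]. The noise in the lower bound is a bounded variant of the multiscale noise in [9], and the final step is an integration by parts of van Trees type [16]. To our knowledge, the rate $\Theta$, the linear correction that ties an arbitrary bandit algorithm to a slowly moving centre, and the lower bound for lagged environments are new.

Section 2 formulates the problem and Section 3 describes the algorithm. Section 4 states the bounds, Section 5 evaluates them in physical units, and Section 6 concludes. The proofs are in the appendices.

## 2 | PROBLEM FORMULATION

### 2.1 | Notations

The Euclidean norm is $\|\cdot\|$. The projections onto a closed convex set $\mathcal X$ and onto the non-negative orthant are $\Pi_{\mathcal X}$ and $[\cdot]_+$. We write $\Delta x_t=x_t-x_{t-1}$, and $\Delta^r$ is the $r$-fold difference. Positive universal constants are denoted by $C$. Positive constants that depend only on $k$ are denoted by $C_k$ and $c_k$. Their values may change between occurrences.

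### 2.2 | Multiagent system

There are $N$ agents and $T$ iterations. At iteration $t$, agent $i$ implements a decision $x_{i,t}\in\mathcal X_i\subset\mathbb R^d$. It has a private cost $f_{i,t}:\mathcal X_i\to\mathbb R$ and a private constraint function $g_{i,t}:\mathcal X_i\to\mathbb R^m$.

**Assumption 1.** A labelled message sent at the end of iteration $t$ can be relayed to all agents by the end of iteration $t+D$.

For example, suppose that the graphs are uniformly strongly connected with period $B$ and that link delays are less than $\mu$, as in [3]. Flooding reaches a new agent at least every $2B+\mu$ iterations, so $D\le N(2B+\mu)$.

**Assumption 2.** Each $\mathcal X_i$ is compact and convex, with diameter at most 1. The function $f_{i,t}$ and the components of $g_{i,t}$ are convex. Both $f_{i,t}$ and $g_{i,t}$ are 1-Lipschitz and bounded by 1 in norm.

### 2.3 | Constrained online optimization with motion limits

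The agents start at rest, so that $x_{i,t}=x_{i,0}$ for $t\le0$. Given $J_1,\dots,J_k\in(0,\infty]$, the decisions must satisfy

$$\|\Delta^r x_{i,t}\|\le J_r\qquad\text{for all } i,\ t \text{ and } r=1,\dots,k. \tag{1}$$

If the decision is a position, then $r=1,2,3$ correspond to velocity, acceleration and jerk.

**Assumption 3.** The environment has lag $\ell\in\{1,2,\dots,\infty\}$. That is, the functions at iteration $t$ are determined by the decisions up to iteration $t-\ell$ and by a random seed that is independent of the agents' randomness.

The case $\ell=1$ is the usual adaptive adversary, and $\ell=\infty$ is the oblivious one. The global functions are the averages $F_t(x)=\frac1N\sum_i f_{i,t}(x_i)$ and $G_t(x)=\frac1N\sum_i g_{i,t}(x_i)$.

**Assumption 4.** There is a deterministic sequence $u_t\in\prod_i\mathcal X_i$ such that $G_t(u_t)\le\mathbf 0$ almost surely for every $t$, and $\sum_{t<T}\|u_{i,t+1}-u_{i,t}\|\le P$ for every $i$.

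Any such sequence is called a comparator. For $P=0$, it is a fixed feasible decision. The regret and the constraint violation are

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big(F_t(x_t)-F_t(u_t)\big),\qquad \mathrm{Reg}^c=\mathbb E\Big\|\Big[\sum_{t=1}^TG_t(x_t)\Big]_+\Big\|. \tag{2}$$

The comparator is evaluated on the functions that actually occur. Assumption 2 implies $|\mathrm{Reg}|\le T$ and $\mathrm{Reg}^c\le T$.

With negative powers of $\infty$ read as zero, define

$$\tau=\max\Big\{1,\max_{r\le k}J_r^{-1/r}\Big\},\qquad \Theta=\max\Big\{\tau,\max_{r\le k}J_r^{-2}\ell^{1-2r}\Big\}. \tag{3}$$

Up to a constant, $\tau$ is the time needed to travel a unit distance from rest to rest.

### 2.4 | Bandit feedback

At iteration $t$, agent $i$ observes only $f_{i,t}(x_{i,t})$ and $g_{i,t}(x_{i,t})$.

The proposed method calls an ordinary bandit algorithm that has no motion limits. A *base learner* on $\mathcal X$ with horizon $n$ maps each history of points and observed values to a distribution on $\mathcal X$, from which the next point $y_j$ is drawn. It has *constant* $K\ge1$ if

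$$\mathbb E\sum_{j=1}^n\big(\psi_j(y_j)-\psi_j(u)\big)\le K\sqrt n \tag{4}$$

for every $u\in\mathcal X$ and all convex 1-Lipschitz losses $\psi_j:\mathcal X\to[-1,1]$, where $\psi_j$ may depend on $y_1,\dots,y_{j-1}$. We use the following known results.

**Lemma 1.** *Let $\mathcal X\subset\mathbb R^d$ be compact and convex with diameter at most 1, and let $n\le T$.*

1. *There is a base learner with $K\le(2d\log 2T)^{C}$.*
2. *If only affine losses are allowed, there is one with $K\le Cd\sqrt{\log 2T}$.*

Part 1 follows from the regret bound $O(d^{9.5}\sqrt n\log^{7.5}n)$ of the kernel method, which holds with probability $1-1/n$ (Theorem 1 in [5]). It also follows, with the factor $d^{2.5}$, from the information-ratio bound of [6] and the regret bound for adaptive adversaries in [7].

Part 2 follows from the bound $2\sqrt{3n(d+1)\log|\mathcal A|}$ for linear losses in $[-1,1]$ on a finite set $\mathcal A\subset\mathbb R^{d+1}$ (Chapter 5 in [17]). Take for $\mathcal A$ a $1/n$-net of $\mathcal X\times\{1\}$.

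From now on, $K$ is a constant that is valid for every $\mathcal X_i$ and every $n\le T$.

## 3 | DISTRIBUTED BANDIT FEEDBACK OPTIMIZATION WITH MOTION LIMITS

The agents know $T$, $D$, $P$, $K$, the limits $J_r$ and the lag $\ell$. An environment with a longer lag also satisfies Assumption 3, so a lower bound on the lag can be used as $\ell$.

We first describe the rule of one agent and omit its index. Time is divided into *slots* of length

$$s=\max\big\{1,\min\{\lfloor\ell/3\rfloor,\lceil\tau\rceil\}\big\}. \tag{5}$$

Put $\ell_0=1$ if $s=1$, and $\ell_0=3s$ otherwise. In both cases, $\ell_0\le\ell$.

Fix a non-decreasing, $k$ times continuously differentiable function $\sigma$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Set

$$c_\sigma=(k+1)\max_{1\le r\le k}\sup|\sigma^{(r)}|,\qquad \rho=\frac1{c_\sigma}\min\Big\{1,\min_{r\le k}J_rs^r\Big\}\le1. \tag{6}$$

At the beginning of slot $j$, the agent chooses a *waypoint* $p_j\in\mathcal X$. Its decisions are

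$$x_t=\sum_{j\ge0}\beta_j(t)p_j,\qquad \beta_j(t)=\sigma(t/s-j+1)-\sigma(t/s-j). \tag{7}$$

During slot $j$, the decision moves along the segment from $p_{j-1}$ to $p_j$. The weight $\beta_j$ is non-negative and vanishes outside the *window* $W_j=\{t:|t-js|<s\}$. Moreover, $\sum_j\beta_j(t)=1$ for $t\ge0$, and $\sum_t\beta_j(t)=s$ for $j\ge1$.

Algorithm 1 chooses the waypoints for $n$ slots, given one-point feedback on losses $h_t$.

---

**ALGORITHM 1** Local bandit rule with a slowly moving centre.

**Require:** A starting point $p_0$ and a fresh base learner with horizon $n$. Set $z_0=z_1=p_0$, $a=\rho/2$ and $\eta=a/\sqrt n$. If $s=1$, set $\chi_j=1$ for all $j$. Otherwise, set $\chi_j=\xi_j(1-\xi_{j-1})$, where $\xi_0,\xi_1,\dots$ are independent fair bits.

**for** $j=1,\dots,n$ **do**

1. If $\chi_j=0$, set $p_j=z_{j+1}=z_j$.
2. If $\chi_j=1$, let $\bar y_j$ be the mean of the base learner's current distribution. Let $e_j$ be the unit vector along $\bar y_j-z_j$, or zero if $\bar y_j=z_j$. Draw $y_j$ and set
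$$p_j=z_j+a(y_j-z_j),\qquad z_{j+1}=\Pi_{\mathcal X}(z_j+\eta e_j). \tag{8}$$
As soon as the window $W_j$ is over, return to the base learner the value
$$\frac1{3s}\Big(\sum_{t\in W_j}h_t(x_t)+as\langle e_j,y_j-z_j\rangle\Big). \tag{9}$$
3. Implement (7) during slot $j$.

**end for**

---

An index with $\chi_j=1$ is called *active*. For $s\ge2$, consecutive indices are never both active. Active windows are therefore disjoint for every $s$, and (9) is available before the next active index.

Equation (8) contracts the proposal of the base learner towards the centre $z_j$. Contraction alone is insufficient, because the base learner might perform well through rapid changes of its mean that the centre cannot follow. The linear term in (9) cancels any gain from the displacement $\bar y_j-z_j$. The centre performs online gradient ascent [18] on the same linear terms, which controls their effect at the comparator.

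We next add the coupled constraints. Let

$$T_0=\min\{T,(K^2\Theta)^{1/3}(T/P)^{2/3}\},\qquad n=\lceil T_0/s\rceil,$$

with $T_0=T$ if $P=0$. An *epoch* consists of $H$ iterations, where $H$ is the least multiple of $s$ that is at least $\max\{D,\ell_0\}$. The last epoch is cut off at $T$. Define

$$R=\Big\lceil\frac T{ns}\Big\rceil\frac{59Ks\sqrt n}{\rho}+nsP,\qquad V=64R+8\sqrt{HT}+4H. \tag{10}$$

---

**ALGORITHM 2** Distributed primal-dual algorithm with motion limits.

**for** phases $\nu=0,1,\dots$ **do**

Set $\Lambda_\nu=2^\nu\cdot64R/V$ and $q_{-1}=q_0=\mathbf 0$. Each agent starts Algorithm 1 from its current decision, with fresh private randomness, and restarts it in the same way after every $n$ slots.

**for** epochs $b=1,2,\dots$ of the phase **do**

1. If $\|q_{b-2}\|\ge V$, end the phase. The present epoch becomes the first epoch of the next phase.
2. Otherwise, throughout the epoch, agent $i$ supplies Algorithm 1 with the losses
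$$h_{i,t}=\frac{f_{i,t}+\lambda_t^\top g_{i,t}}{1+\Lambda_\nu},\qquad \lambda_t=\frac{\Lambda_\nu}{V}q_{b-2}. \tag{11}$$
3. At the end of the epoch, each agent sends the sum of its observed constraint values. When all sums have arrived, every agent computes
$$\bar G_b=\sum_{t\in\text{epoch }b}G_t(x_t),\qquad q_b=[q_{b-1}+\bar G_b]_+. \tag{12}$$

**end for**

**end for**

---

Since $H\ge D$, all agents know $q_{b-2}$ before epoch $b$. The condition $H\ge\ell_0$ has a different purpose. The multiplier is part of each agent's environment, and it is deliberately delayed so that it cannot react to a probe in progress.

## 4 | CONVERGENCE ANALYSIS

The first lemma verifies the motion limits and relates the parameters to $\Theta$.

**Lemma 2.** *The decisions of Algorithm 2 lie in $\mathcal X_i$ and satisfy (1) for every realization. Moreover, $s\le2\Theta$ and $s/\rho^2\le C_k\Theta$.*

The next lemma is the main step of the upper bound. It shows that confining a base learner to steps of length $\rho$ costs a factor of order $1/\rho$, with no additive smoothing error.

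**Lemma 3.** *Let $h_t:\mathcal X\to[-1,1]$ be convex and 1-Lipschitz. Suppose that $h_t$ is determined by an independent seed and the decisions up to iteration $t-\ell_0$. For every starting point and every $u\in\mathcal X$, Algorithm 1 satisfies*

$$\mathbb E\sum_{t=1}^{ns}\big(h_t(x_t)-h_t(u)\big)\le\frac{59Ks\sqrt n}{\rho}.$$

*If all $h_t$ are affine, (4) is needed only for affine losses.*

Lemmas 2 and 3 are proved in Appendix A. The following lemma transfers the local guarantee to the network.

**Lemma 4.** *Under Assumptions 1–4, Algorithm 2 satisfies $\mathrm{Reg}\le4R$ for every comparator, and $\mathrm{Reg}^c\le2V\log_2(T+4)$.*

We can now state the upper bound.

**Theorem 1.** *Under Assumptions 1–4, Algorithm 2 satisfies (1) for every realization. For every comparator,*

$$\mathrm{Reg}\le C_k\Big(K\sqrt{T\Theta}+(K^2\Theta P)^{1/3}T^{2/3}\Big), \tag{13}$$

$$\mathrm{Reg}^c\le C_k\Big(K\sqrt{T\Theta}+(K^2\Theta P)^{1/3}T^{2/3}+\sqrt{DT}\Big)\log2T. \tag{14}$$

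*One can take $K\le(2d\log2T)^C$. If all costs and constraint functions are affine, one can take $K\le Cd\sqrt{\log2T}$.*

Lemma 4 and Theorem 1 are proved in Appendix B. The converse requires the motion limits to hold only on average.

**Theorem 2.** *Let each $\mathcal X_i$ be the ball of radius $1/2$ about the origin of $\mathbb R^d$, with $x_{i,0}=0$ and $g_{i,t}=\mathbf 0$. For all $N$, $T$, $\ell$ and $J_1,\dots,J_k$, there is a family of environments satisfying Assumptions 2 and 3 with the following properties.*

1. *The costs have the form $f_{i,t}(x)=\langle\theta_i,x\rangle+c_{i,t}$, where $\theta_i$ is deterministic. In particular, one point $u$ minimizes every $F_t$.*
2. *Suppose that an algorithm, possibly centralized and randomized, satisfies*
$$\mathbb E\sum_{t=1}^T\|\Delta^rx_{i,t}\|^2\le J_r^2T\qquad\text{for all } i \text{ and } r\le k \tag{15}$$
*on every member of the family. Then, on some member, its regret against $u$ satisfies*
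$$\mathrm{Reg}\ge c_k\min\{T,d\sqrt{T\Theta}\}. \tag{16}$$

Theorem 2 is proved in Appendix C.

For $P=0$, Theorems 1 and 2 give the minimax rate stated in the abstract, for every network. Since $u$ is optimal at each iteration, (16) also applies to the dynamic regret used in [3], even when the optimal strategy does not vary.

The two terms in (3) have a common explanation. A probe lasting $s$ iterations has amplitude of order $\rho$, so it gathers information at a rate of order $\rho^2/s$. This rate increases with $s$ until the probe spans the decision set, which happens at $s\approx\tau$. However, the environment can cancel a probe that lasts much longer than $\ell$. The best available rate is of order $1/\Theta$.

The situation is different when two values per iteration can be taken off the trajectory. For a single agent, two-point gradient descent [19] has regret $O(d\sqrt T)$ with steps of length at most $T^{-1/2}$. Hence $\|\Delta^rx_t\|\le2^{r-1}T^{-1/2}$, and any fixed limits are met at no cost once $T$ is large. With one-point feedback, the factor $\sqrt\Theta$ persists for arbitrarily long horizons.

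Comfort can also be expressed by a quadratic penalty, as in the vehicle cost of [3]. The two theorems determine the price of such a penalty.

**Corollary 1.** *Consider one agent on the ball of Theorem 2, under Assumptions 2 and 3, with no constraints and no hard limits. For fixed comparators, the minimax value of $\mathrm{Reg}+\mathbb E\sum_t\|\Delta^kx_t\|^2$ is*

$$T^{\frac{2k+1}{4k+1}}\quad\text{if }\ell=\infty,\qquad T^{\frac23}\quad\text{if }\ell=1,$$

*up to a constant depending on $k$ and a factor polynomial in $d$ and $\log T$.*

In an oblivious environment, a penalty on squared increments thus gives $T^{3/5}$, and a penalty on squared jerk gives $T^{7/13}$.

## 5 | NUMERICAL EXAMPLE

We evaluate (3) in physical units. No simulation is involved.

Let $t_s$ be the sampling period and $t_e=\ell t_s$ the response time of the environment. Suppose that the $r$th time derivative of the normalized decision is limited by $\bar J$, so that $J_r=\bar Jt_s^r$. Then

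$$\Theta t_s=\max\{t_s,\ \bar J^{-1/r},\ \bar J^{-2}t_e^{1-2r}\}.$$

Up to the factors in Theorems 1 and 2, the worst-case time needed to reach an average regret $\varepsilon$ is $\Theta t_s/\varepsilon^2$.

For a vehicle, a jerk limit has $r=1$ if the decision is the acceleration, $r=2$ if it is the speed, and $r=3$ if it is the position. Table 1 uses $\bar J=1\,\mathrm s^{-r}$ and the sampling period $t_s=0.01$ s of [3].

**TABLE 1** The time scale $\Theta t_s$, in seconds.

| Response time $t_e$ | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|
| At least 1 s | 1 | 1 | 1 |
| 0.5 s | 2 | 8 | 32 |
| 0.1 s | 10 | $10^3$ | $10^5$ |

Without the limit, every entry would be 0.01 s. With it, faster sampling changes none of the entries. For $r=3$ and $t_e\le1$ s, halving the response time multiplies the time scale by 32.

## 6 | CONCLUSION

This paper determined the minimax regret of one-point bandit convex optimization under limits on velocity, acceleration, jerk and higher differences, for fixed comparators and up to factors polynomial in $d$ and $\log T$. The rate is governed by the travel time of the agent and the response time of its environment. It is attained by a distributed algorithm under coupled constraints and bounded communication delays.

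The optimal dynamic regret, the optimal violation and adaptation to an unknown lag are left open. The lower bound uses affine costs and does not cover strongly convex ones. We have also not addressed the running time of the base learner, or the exact dependence on $d$ for general convex costs, which is delicate even without motion limits [20].

## REFERENCES

1. Li, X., Yi, X., Xie, L.: Distributed online optimization for multi-agent networks with coupled inequality constraints. IEEE Trans. Autom. Control 66(8), 3575–3591 (2021)
2. Yi, X., Li, X., Yang, T., Xie, L., Chai, T., Johansson, K.H.: Distributed bandit online convex optimization with time-varying coupled inequality constraints. IEEE Trans. Autom. Control 66(10), 4620–4635 (2021)
3. Inoue, K., Hayashi, N., Takai, S.: Distributed zeroth-order online optimization with communication delays. IET Control Theory Appl. 19, e12759 (2025)
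4. Flaxman, A.D., Kalai, A.T., McMahan, H.B.: Online convex optimization in the bandit setting: gradient descent without a gradient. In: Proc. SODA (2005)
5. Bubeck, S., Eldan, R., Lee, Y.T.: Kernel-based methods for bandit convex optimization. J. ACM 68(4) (2021)
6. Lattimore, T.: Improved regret for zeroth-order adversarial bandit convex optimisation. Math. Stat. Learn. 2, 311–334 (2020)
7. Foster, D.J., Rakhlin, A., Sekhari, A., Sridharan, K.: On the complexity of adversarial decision making. In: Proc. NeurIPS (2022)
8. Badiei, M., Li, N., Wierman, A.: Online convex optimization with ramp constraints. In: Proc. IEEE CDC (2015)
9. Dekel, O., Ding, J., Koren, T., Peres, Y.: Bandits with switching costs: $T^{2/3}$ regret. In: Proc. STOC (2014)
10. Koren, T., Livni, R., Mansour, Y.: Bandits with movement costs and adaptive pricing. In: Proc. COLT (2017)
11. Cassel, A., Koren, T.: Bandit linear control. In: Proc. NeurIPS (2020)
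12. Suggala, A., Sun, Y.J., Netrapalli, P., Hazan, E.: Second order methods for bandit optimization and control. In: Proc. COLT (2024)
13. Dekel, O., Ding, J., Koren, T., Peres, Y.: Online learning with composite loss functions. In: Proc. COLT (2014)
14. Yu, H., Neely, M.J., Wei, X.: Online convex optimization with stochastic constraints. In: Proc. NeurIPS (2017)
15. Sinha, A., Vaze, R.: Optimal algorithms for online convex optimization with adversarial constraints. In: Proc. NeurIPS (2024)
16. Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79 (1995)
17. Bubeck, S., Cesa-Bianchi, N.: Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Found. Trends Mach. Learn. 5(1), 1–122 (2012)
18. Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: Proc. ICML (2003)
19. Agarwal, A., Dekel, O., Xiao, L.: Optimal algorithms for online convex optimization with multi-point bandit feedback. In: Proc. COLT (2010)
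20. Rajaraman, N., Han, Y.: The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652 (2026)

## APPENDIX A: PROOFS OF LEMMAS 2 AND 3

**Proof of Lemma 2.** Waypoints and decisions are convex combinations of points of $\mathcal X$, so they lie in $\mathcal X$.

If at most one of $j-1$ and $j$ is active, then $\|p_j-p_{j-1}\|\le a+\eta\le\rho$. If both are active, then

$$p_j-p_{j-1}=(1-a)(z_j-z_{j-1})+a(y_j-y_{j-1}),$$

and the same bound holds. Restarts occur at slot boundaries and begin at the current waypoint. The whole trajectory therefore has the form

$$x_t=p_0+\sum_{j\ge1}\sigma(t/s-j+1)(p_j-p_{j-1}),\qquad\|p_j-p_{j-1}\|\le\rho.$$

The $r$th difference of the $j$th coefficient is at most $s^{-r}\sup|\sigma^{(r)}|$ in absolute value. It vanishes unless $(t-r)/s<j<t/s+1$, which holds for at most $r+1$ indices. Hence $\|\Delta^rx_t\|\le c_\sigma\rho s^{-r}\le J_r$.

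Next, $s\le\lceil\tau\rceil\le2\Theta$, and

$$s/\rho^2=c_\sigma^2\max\Big\{s,\max_rJ_r^{-2}s^{1-2r}\Big\}.$$

If $s\ge\tau$, then $J_rs^r\ge1$ for every $r$, and the maximum equals $s$. Otherwise $s=\max\{1,\lfloor\ell/3\rfloor\}\ge\ell/5$, so $J_r^{-2}s^{1-2r}\le5^{2k}\Theta$. □

**Proof of Lemma 3.** Set $h_t=0$ for $t>ns$, and let $\tilde z_t=\sum_j\beta_j(t)z_j$ be the interpolated centre. For $t\in W_j$,

$$\|\tilde z_t-z_j\|\le\eta,\qquad\|\tilde z_t-z_{j-1}\|\le2\eta. \tag{A1}$$

*Step 1: the losses of the base learner.* For active $j$, $t\in W_j$ and $y\in\mathcal X$, define

$$x_t(y)=\tilde z_t+a\beta_j(t)(y-z_j)\in\mathcal X,$$

$$\psi_j(y)=\frac1{3s}\Big(\sum_{t\in W_j}h_t(x_t(y))+as\langle e_j,y-z_j\rangle\Big).$$

Active windows are disjoint. Thus $x_t=x_t(y_j)$ in an active window, and $x_t=\tilde z_t$ elsewhere. In particular, (9) equals $\psi_j(y_j)$. The function $\psi_j$ is convex, 1-Lipschitz and bounded by 1. It is affine if the $h_t$ are affine.

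The function $\psi_j$ does not depend on $y_j$. Indeed, $z_{j+1}$ is computed from $\bar y_j$ rather than $y_j$. Also, for $t\in W_j$, we have $t-\ell_0\le(j-1)s$, and the decisions up to that time involve only $p_0,\dots,p_{j-1}$.

We may therefore condition on the bits and the seed, pad with zero losses to horizon $n$, and apply (4). This gives

$$\mathbb E\sum_{j\text{ active}}\Big[\sum_{t\in W_j}\big(h_t(x_t)-h_t(x_t(u))\big)+as\langle e_j,y_j-u\rangle\Big]\le3Ks\sqrt n. \tag{A2}$$

*Step 2: the linear correction.* Define

$$\Gamma=\mathbb E\sum_t\big(h_t(x_t)-h_t(\tilde z_t)\big),\qquad M=as\,\mathbb E\sum_{j\text{ active}}\|\bar y_j-z_j\|\ge0.$$

By Jensen's inequality for the draw of $y_j$ and Lipschitz continuity,

$$\mathbb E_{y_j}h_t(x_t(y_j))\ge h_t(x_t(\bar y_j))\ge h_t(\tilde z_t)-a\beta_j(t)\|\bar y_j-z_j\|.$$

Summing over active windows yields

$$\Gamma+M\ge0. \tag{A3}$$

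For active $j$, the projection in (8) gives

$$2\eta\langle e_j,u-z_j\rangle\le\|z_j-u\|^2-\|z_{j+1}-u\|^2+\eta^2.$$

The centre is unchanged at inactive indices, so

$$\sum_{j\text{ active}}\langle e_j,u-z_j\rangle\le\frac1{2\eta}+\frac{\eta n}2\le\frac{\sqrt n}a.$$

Since $\mathbb E_{y_j}\langle e_j,y_j-z_j\rangle=\|\bar y_j-z_j\|$, it follows that

$$as\,\mathbb E\sum_{j\text{ active}}\langle e_j,y_j-u\rangle\ge M-s\sqrt n. \tag{A4}$$

*Step 3: undoing the contraction.* By (A1), the point $x_t(u)$ is within $a\beta_j(t)\eta$ of $(1-a\beta_j(t))\tilde z_t+a\beta_j(t)u$. Convexity and a second use of (A1) give

$$h_t(x_t(u))\le h_t(\tilde z_t)-a\beta_j(t)\big(h_t(z_{j-1})-h_t(u)-3\eta\big). \tag{A5}$$

For every $j=1,\dots,n$, active or not, put

$$Y_j=\sum_t\beta_j(t)\big(h_t(z_{j-1})-h_t(u)\big).$$

Substitute (A4) and (A5) in (A2), and use $a\eta n\le\sqrt n$. We obtain

$$\Gamma+M+a\,\mathbb E\sum_j\chi_jY_j\le(3K+4)s\sqrt n. \tag{A6}$$

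*Step 4: removing the sampling.* Suppose that $s\ge2$. For $t\in W_j$, we have $t-\ell_0<(j-2)s$. Hence the functions $h_t$ in $Y_j$, as well as $z_{j-1}$, are determined by the seed, the bits $\xi_0,\dots,\xi_{j-2}$, and the draws made up to index $j-2$. The variable $\chi_j$ depends only on $\xi_{j-1}$ and $\xi_j$, so it is independent of $Y_j$.

Thus $\mathbb E[\chi_jY_j]=\gamma\,\mathbb EY_j$ with $\gamma=1/4$. For $s=1$, the same identity holds with $\gamma=1$.

The weights $\beta_j$ sum to one, and $\beta_0$ has total mass at most $s$. By (A1),

$$\sum_{t=1}^{ns}\big(h_t(\tilde z_t)-h_t(u)\big)\le s+\sum_jY_j+2\eta sn\le\sum_jY_j+3s\sqrt n.$$

Combining this with (A6), the expected regret is at most

$$\Gamma-\frac{\Gamma+M}{a\gamma}+\frac{(3K+4)s\sqrt n}{a\gamma}+3s\sqrt n.$$

By (A3), $M\ge0$ and $a\gamma\le1$, the first two terms have a non-positive sum. Since $1/(a\gamma)\le8/\rho$ and $K\ge1$, the remainder is at most $59Ks\sqrt n/\rho$. □

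## APPENDIX B: PROOFS OF LEMMA 4 AND THEOREM 1

**Proof of Lemma 4.** Let $A_\nu$ be the probability that phase $\nu$ starts, so that $A_0=1$.

*Step 1: local regret in a phase.* Condition on the history at the start of phase $\nu$, and fix an agent $i$. Within the phase, $\lambda_t\ge\mathbf 0$ and $\|\lambda_t\|\le\Lambda_\nu$. The loss (11) is therefore convex, 1-Lipschitz and bounded by 1.

For the analysis, continue the local rule with zero losses after the phase ends. This changes no decision within the phase.

The resulting loss sequence has lag $\ell_0$. The functions $f_{i,t}$ and $g_{i,t}$ have lag $\ell\ge\ell_0$. Both $\lambda_t$ and the event that $t$ belongs to the phase are determined by observations made before iteration $t-H$, where $H\ge\ell_0$. The other agents are affected by agent $i$ only through its past decisions and the constraint values at those decisions. Their private randomness can therefore be included in the seed.

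The phase meets at most $\lceil T/(ns)\rceil$ runs of Algorithm 1. Apply Lemma 3 conditionally to each run, with the value of $u_{i,t}$ at the start of that run. Replacing these values by $u_{i,t}$ costs at most $nsP$ in total. The conditional local regret is thus at most $R$.

Average over the agents and use $\lambda_t^\top G_t(u_t)\le0$. If $\mathrm{Reg}_\nu$ denotes the contribution of phase $\nu$ to $\mathrm{Reg}$, then

$$\mathrm{Reg}_\nu+\frac{\Lambda_\nu}V\,\mathbb E\sum_b\langle q_{b-2},\bar G_b\rangle\le(1+\Lambda_\nu)RA_\nu\le\frac{\Lambda_\nu V}{32}A_\nu. \tag{B1}$$

The last inequality uses $R\le\Lambda_\nu V/64$ and $R\le V/64$.

*Step 2: the queue.* We have $\|\bar G_b\|\le H$ and $\|q_b-q_{b-1}\|\le H$. From $\|q_b\|\le\|q_{b-1}+\bar G_b\|$, it follows that

$$\langle q_{b-2},\bar G_b\rangle\ge\tfrac12\big(\|q_b\|^2-\|q_{b-1}\|^2\big)-\tfrac32H\|\bar G_b\|.$$

Let $b^*$ be the last epoch of the phase. Since $\sum_b\|\bar G_b\|\le T$ and $V^2\ge64HT$,

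$$\sum_{b\le b^*}\langle q_{b-2},\bar G_b\rangle\ge\tfrac12\|q_{b^*}\|^2-\frac{V^2}{32}. \tag{B2}$$

If the next phase starts, then $\|q_{b^*-1}\|\ge V$, so $\|q_{b^*}\|\ge V-H\ge3V/4$. Equations (B1) and (B2) now give

$$\mathrm{Reg}_\nu\le\Lambda_\nu V\Big(\frac{A_\nu}{16}-\frac{A_{\nu+1}}4\Big).$$

Summing over the finitely many phases, with $\Lambda_\nu V=2^\nu\cdot64R$, yields

$$\mathrm{Reg}\le4R\Big(1-\sum_{\nu\ge1}2^\nu A_\nu\Big)\le4R. \tag{B3}$$

*Step 3: the violation.* Let $\nu^*$ be the index of the last phase. Since $\mathrm{Reg}\ge-T$, (B3) implies

$$\mathbb E\,2^{\nu^*}\le1+\sum_{\nu\ge1}2^\nu A_\nu\le2+\frac T{4R}.$$

By Jensen's inequality and $R\ge1$, we have $\mathbb E[1+\nu^*]\le\log_2(T+4)$.

In each phase, $\sum_b\bar G_b\le q_{b^*}$ componentwise. Also $\|q_{b^*-2}\|<V$, so $\|q_{b^*}\|\le V+2H\le2V$. Adding the phases proves the bound on $\mathrm{Reg}^c$. □

**Proof of Theorem 1.** Lemma 2 gives (1). If $\Theta\ge T$ or $\Theta P\ge T$, then (13) and (14) follow from the trivial bound $T$.

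Otherwise $T_0\ge\Theta\ge s/2$, so $T_0\le ns\le3T_0$. By (10) and Lemma 2,

$$R\le C_kKT\sqrt{\Theta/T_0}+3T_0P\le C_k\Big(K\sqrt{T\Theta}+(K^2\Theta P)^{1/3}T^{2/3}\Big).$$

Lemma 4 now gives (13).

For (14), note that $H\le D+3s\le D+6\Theta$. If $H>T$, then $\mathrm{Reg}^c\le T\le\sqrt{HT}$. If $H\le T$, then $V\le64R+12\sqrt{HT}$, and Lemma 4 applies. The stated values of $K$ come from Lemma 1 and the last assertion of Lemma 3. □

## APPENDIX C: PROOFS OF THEOREM 2 AND COROLLARY 1

**Proof of Theorem 2.** We first take $N=1$. For a sequence $v$ that vanishes at $t\le0$, write $\|v\|_T^2=\sum_{t=1}^T\|v_t\|^2$. Let $S$ be the backward shift, so that $\Delta=1-S$. The operator norm of a polynomial in $S$ is at most the sum of the absolute values of its coefficients.

*Step 1: the part of the trajectory that remains visible.* We choose a power of two $s$, unrelated to (5), and a sequence $v$ with two properties. First, $x_t-v_t$ depends only on the decisions up to $t-\ell$ and has norm at most $(2^k-1)/2$. Second, (15) implies

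$$\mathbb E\Big[\frac1s\|v\|_T^2+s\|\Delta v\|_T^2\Big]\le\frac{C_kT}\Theta. \tag{C1}$$

There are three cases, according to the term that attains the maximum in (3).

(a) If $\Theta=1$, take $s=1$ and $v=x$.

(b) If $\Theta=J_r^{-1/r}$, take $s\in(\Theta/2,\Theta]$ and $v=x$. Let $A=s^{-1}\sum_{i=0}^{s-1}S^i$. Then $\Delta A=(1-S^s)/s$. Also $1-A=\Delta Q$, where $Q$ has non-negative coefficients whose sum is at most $s$. Multiplying the identity

$$1=(1-A)^{r-1}+A\sum_{i=0}^{r-2}(1-A)^i$$

by $\Delta$ gives

$$\Delta=Q^{r-1}\Delta^r+\frac{1-S^s}s\sum_{i=0}^{r-2}(1-A)^i.$$

We obtain an inequality of Landau–Kolmogorov type:

$$\|\Delta x\|_T\le s^{r-1}\|\Delta^rx\|_T+\frac{2^r}s\|x\|_T.$$

Since $J_rs^r\le1$ and $\|x\|_T^2\le T$, (C1) follows.

(c) If $\Theta=J_r^{-2}\ell^{1-2r}$, take $s\in(\ell/2,\ell]$ and $v=(1-S^\ell)^rx$. The first property follows from the binomial expansion. With $Q=\sum_{i=0}^{\ell-1}S^i$, we have

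$$v=Q^r\Delta^rx,\qquad\Delta v=(1-S^\ell)Q^{r-1}\Delta^rx.$$

Thus $\|v\|_T\le\ell^r\|\Delta^rx\|_T$ and $\|\Delta v\|_T\le2\ell^{r-1}\|\Delta^rx\|_T$. The left side of (C1) is at most $6\ell^{2r-1}J_r^2T=6T/\Theta$.

*Step 2: the environments.* Write $s=2^L$. At each level $j=0,\dots,L$, partition the positive integers into consecutive intervals of length $2^j$. Keep the intervals $I$ whose first element $t_I$ is at most $T$. Below level $L$, let $I'$ be the interval at the next level that contains $I$.

Define $w_I=v_{t_I}$ at level $L$, and $w_I=v_{t_I}-v_{t_{I'}}$ at the other levels. By telescoping, $\sum_{I\ni t}w_I=v_t$.

Give an interval at level $j$ the amplitude $\alpha_I=2^{(j-L)/4}/16$. Then $\sum_{I\ni t}\alpha_I<1/2$. Let the variables $\omega_I$ be independent, with density $\kappa(\omega)=\cos^2(\pi\omega/2)$ on $[-1,1]$ and zero elsewhere. This density is continuously differentiable, and $\int_{-1}^1(\kappa')^2/\kappa=\pi^2$.

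For each $\theta$ with $\|\theta\|\le2^{-k}$, define an environment by

$$f_t(x)=\langle\theta,x\rangle-\langle\theta,x_t-v_t\rangle+\sum_{I\ni t}\alpha_I\omega_I. \tag{C2}$$

By Step 1, it has lag $\ell$, and $f_t$ is 1-Lipschitz and bounded by 1. The observed value is

$$f_t(x_t)=\sum_{I\ni t}Z_I,\qquad Z_I=\langle\theta,w_I\rangle+\alpha_I\omega_I.$$

*Step 3: the information about $\theta$.* Fix the randomness of the algorithm. Then $w_I$ is a bounded function of those variables $Z$ whose intervals start before $t_I$, and this function does not involve $\theta$. The joint density of $(Z_I)$ is therefore

$$\prod_I\frac1{\alpha_I}\kappa\Big(\frac{Z_I-\langle\theta,w_I\rangle}{\alpha_I}\Big).$$

It is continuously differentiable in $\theta$, with uniformly bounded derivative and uniformly bounded support. Differentiation under the integral is thus allowed. The derivative vanishes wherever the density does, and elsewhere the score is

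$$U=-\sum_I\frac{\kappa'(\omega_I)}{\kappa(\omega_I)}\frac{w_I}{\alpha_I}.$$

When the intervals are ordered by $t_I$, the summands are martingale differences. Hence

$$\mathbb E\|U\|^2=\pi^2\,\mathbb E\sum_I\frac{\|w_I\|^2}{\alpha_I^2}.$$

At a level $j<L$, each non-zero $w_I$ is a sum of $2^j$ consecutive increments of $v$. Different intervals at this level use disjoint increments. By the Cauchy–Schwarz inequality,

$$\sum_{I\text{ at level }j}\|w_I\|^2\le2^j\|\Delta v\|_T^2.$$

At level $L$, compare $v_{t_I}$ with $v_{t_I-i}$ and average over $i=0,\dots,s-1$. This gives

$$\sum_{I\text{ at level }L}\|w_I\|^2\le\frac2s\|v\|_T^2+2s\|\Delta v\|_T^2.$$

Finally, $\sum_{j<L}2^j2^{(L-j)/2}\le3s$. Averaging also over the algorithm's randomness and using (C1), we obtain

$$\mathbb E\|U\|^2\le\frac{C_*T}\Theta\qquad\text{for all }\|\theta\|\le2^{-k}, \tag{C3}$$

where $C_*$ depends only on $k$.

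*Step 4: the regret.* Let $\bar x_t(\theta)=\mathbb E_\theta x_t$. This map is continuously differentiable. By (C3) and $\|x_t\|\le1/2$,

$$|\operatorname{div}\bar x_t(\theta)|=|\mathbb E_\theta\langle x_t,U\rangle|\le\tfrac12\sqrt{C_*T/\Theta}.$$

Set

$$\varepsilon=\min\Big\{2^{-k},\ \frac d2\sqrt{\frac\Theta{C_*T}}\Big\},$$

and draw $\theta$ uniformly from the sphere of radius $\varepsilon$. By the divergence theorem, $\mathbb E\langle\theta,\bar x_t(\theta)\rangle$ equals $\varepsilon^2/d$ times the average of $\operatorname{div}\bar x_t$ over the enclosed ball. Therefore

$$\mathbb E\langle\theta,x_t\rangle\ge-\frac{\varepsilon^2}{2d}\sqrt{C_*T/\Theta}\ge-\frac\varepsilon4.$$

The point $u=-\theta/(2\varepsilon)$ minimizes every $f_t$, and $\langle\theta,u\rangle=-\varepsilon/2$. The offsets in (C2) cancel in the regret. Its average over $\theta$ is thus at least $\varepsilon T/4$, and some $\theta$ satisfies (16).

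For general $N$, use independent copies of the construction, each reacting only to its own agent. Fix an agent $i$ and condition on the other parameters $\theta_j$. The other agents and their noise can then be treated as part of a randomized algorithm for agent $i$. The argument above bounds its average regret below by $\varepsilon T/4$. Averaging over $i$, and then fixing a suitable $(\theta_1,\dots,\theta_N)$, completes the proof. □

**Proof of Corollary 1.** Set $J_r=\infty$ for $r<k$. Choose $J_k=T^{-k/(4k+1)}$ if $\ell=\infty$, and $J_k=T^{-1/6}$ if $\ell=1$. In both cases, $\sqrt{T\Theta}=J_k^2T$, and this is the claimed rate.

Algorithm 2 with these limits pays a penalty of at most $J_k^2T$, so Theorem 1 gives the upper bound.

For the lower bound, consider the family of Theorem 2, on which the regret is non-negative. If an algorithm violates (15) on some member, its expected penalty there exceeds $J_k^2T$. Otherwise, (16) applies. □
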